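# Second-Best Service by Convexity: A Short Proof for the Mechanism Against Dishonest LLM Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider of a large language model (LLM) can cheat its customer by serving a cheaper model or by padding the billed output. For a user who distributes $T$ queries among such providers, and any $\epsilon\in(0,\frac12)$, Cao et al. proposed an $O(T^{1-\epsilon}\log T)$-approximately incentive compatible mechanism that secures the second-best user utility up to $O(T^{1-\epsilon}\log T+T^{2\epsilon})$. We give a short proof of this theorem, with the same mechanism, rates and range of $\epsilon$. The proof rests on one convexity inequality for the payoffs of a single query, and needs only a consequence of one of the two original hypotheses. We also correct the rule originally prescribed for the winning provider, which can be suboptimal by $\Omega(T)$, and shorten the proof of the matching impossibility result.

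## 1 Introduction

The customer of an LLM service sees an answer and a bill. She does not see which model wrote the answer, or how many of the billed tokens it really generated. Cao, Wang, Liu, Li, Tao and He [1] asked how much protection she can obtain from competition alone. Their mechanism samples every provider, gives most queries to the best performer, and holds it to the performance of the runner-up. Their central theorem says that every provider then has an approximately dominant strategy, and that the user does almost as well as she would with an honest second-best provider.

The proof in [1] is a backward induction through four phases. For exploitation, it uses a perturbation lemma for two constrained nonlinear programs, with constants that depend on Lipschitz bounds and on a lower bound $\gamma$ for a derivative. For exploration, it differentiates the provider's total utility in two variables and distinguishes cases.

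Both steps can be replaced by one observation: *a truthful answer maximizes the expected joint surplus of user and provider, and leaves all of it to the user.*

### 1.1 Our Contributions

**A short proof of the main theorem.** A provider that underserves the user by $d$ can make up the deficit, at a cost of at most $d$, by sometimes answering truthfully. This is Lemma 1, and it replaces the perturbation analysis. The exploration phase reduces to one linear inequality. The only probabilistic tools are Hoeffding's inequality and the orthogonality of martingale differences. The proof covers adaptive and randomized deviations, including those that change the winner. Its constants do not depend on the providers' cost-performance functions.

**A correction to the winner's strategy.** The strategy displayed in [1, Theorem 2] has the winner use one fixed cost. Example 1 shows that this is not always $o(T)$-dominant, so that clause cannot be proved as printed. We let the winner use its most profitable lottery instead. The mechanism and its guarantees are unchanged.

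**A shorter impossibility proof.** Spacing the hard instances geometrically removes the harmonic-sum induction used in [1].

## 2 Related Work

**Auditing Large Language Models.** Cai et al. [2] study the detection of model substitution, and Artola Velasco et al. [3] study misreported token counts. The mechanism considered here attempts neither kind of detection. It monitors only the user's net utility.

**Game Theory Meets Large Language Models.** The game, the mechanism and the three theorems below are due to Cao et al. [1], and we know of no other proof of them. Later work treats different models. Saig et al. [4] study adaptive contracts for delegation, and Rontogiannis et al. [5] route queries by reverse second-price auctions with explicit bids.

**Online Learning with Strategic Agents.** The design in [1] descends from Braverman, Mao, Schneider and Weinberg [6]. They obtain the second-highest mean from strategic bandit arms using a second-price rule and bonus rounds, and show that no mechanism guarantees more. Ben Yahmed et al. [7] and Esmaeili et al. [8] develop this line further.

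Our proof uses classical ideas. Comparing all strategies with a benchmark fixed by the rivals is Vickrey's argument [9]. Approximate equilibria sustained by tests of cumulative performance go back to Radner [10]. Working with the convex set of one-round payoffs is standard in repeated games.

## 3 The Model

### 3.1 The User-Provider Delegation Game

**Interaction protocol.** We use the model of [1]. There are $K\ge2$ providers with public prices per token $p_i>0$. The user commits to a mechanism that delegates at most $T$ queries, one at a time.

On a query, provider $i$ chooses a cost per token $c\in[0,p_i]$. This produces an output of length $\ell\in[0,L]$ and a reward $v\in[0,R]$. Given the history and $c$, their law depends only on $i$ and $c$. The means $g_i(c)=\mathbb E[\ell]$ and $h_i(c)=\mathbb E[v]$ are continuous in $c$ and are part of the provider's private *type*. The provider then reports a length $\ell'\in[\ell,L]$.

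Only the delegation choices are public. A provider may also use the outcomes of its own queries, messages from the user, and private randomness.

**Utilities.** The query gives the user and the provider, respectively,
$$X=v-p_i\ell'\in[-p_iL,\,R],\qquad Y=p_i\ell'-c\ell\in[0,\,p_iL].$$
Each party maximizes its expected total.

An *action* is a possibly random rule for answering one query. The *truthful* action is $c=p_i$, $\ell'=\ell$. It gives $Y=0$ and
$$\mathbb E[X]=\mu_i:=h_i(p_i)-p_ig_i(p_i).$$
The *greedy* action is $c=0$, $\ell'=L$. It gives the largest possible payoff, $Y=p_iL$.

### 3.2 Goals of Mechanism Design

**Definition 1.** A strategy is *$\alpha$-dominant* if, whatever strategies the other providers use, no deviation raises the provider's expected utility by more than $\alpha$. A mechanism is *$\alpha$-approximately incentive compatible* if every provider, of every type, has such a strategy. It *guarantees* a utility if, for every profile of types, the user obtains at least that much in expectation when these strategies are played.

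The definition in [1] also allows an exceptional probability of $o(1/T)$, which we do not need.

Let $\mu_{(1)}\ge\mu_{(2)}$ be the two largest of the $\mu_i$. The *first-best* and *second-best* user utilities are $u_{FB}=T\mu_{(1)}$ and $u_{SB}=T\mu_{(2)}$.

Throughout, $T$ is sufficiently large. Constants in $O(\cdot)$ depend only on $K$, $R$, $L$, $\epsilon$ and the prices.

## 4 Second-Best Utility Guarantee Mechanism

Fix $\epsilon\in(0,\frac12)$ and set
$$B=\lceil T^{2\epsilon}\rceil,\qquad M=T^{-\epsilon}\ln(KT),\qquad W_i=R+p_iL,\qquad \eta_i=W_iM/6 .$$

**Mechanism 1** (Cao et al. [1]).

1. **Exploration phase.** Give $B$ queries to each provider in turn. Let $\bar u_i$ be the user's average utility from provider $i$, and put $\delta_i=2\bar u_i/(p_iL)$.

2. **Exploitation phase.** The winner $i^*$ maximizes $\bar u_i$, with ties broken at random. Tell it $\bar u'=\max_{i\ne i^*}\bar u_i$, and give it up to
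$$T_R=\Big\lfloor T-\Big(5K+\frac{2R}{L\min_i p_i}+\sum_{i\ne i^*}\delta_i\Big)B-K\Big\rfloor$$
queries. After the $j$-th of them, for every $j>B$, test whether the user's average utility in this phase is at least $\bar u'-2\eta_{i^*}$. A failed test ends the phase.

3. **Blind trust phase I.** Give $B$ queries to every loser, and also to the winner if it failed no test.

4. **Blind trust phase II.** Give each provider $i$ a further $B(\delta_i+3)$ queries, rounded randomly so as to preserve the mean.

In [1] the tolerance $2\eta_{i^*}$ is written $(b+p_{i^*}L)M/3$, where $b$ serves as the range of the reward. We write $R$ for it.

The mechanism is well defined. Since $-2\le\delta_i\le 2R/(p_iL)$, the counts in step 4 are positive, and steps 1, 3 and 4 use at most $(5K+\sum_i\delta_i)B+K\le T-T_R$ queries. The same bounds give
$$B\le T-T_R=O(B).$$
In particular, $T_R>B+1$.

## 5 Our Results

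Complete proofs are in Appendix A.

### 5.1 Notations

The hypotheses of [1] are that $h_i,g_i$ are Lipschitz, that $h_i'-p_ig_i'\ge\gamma>0$, and that $h_i'-cg_i'-g_i\ge0$. The last inequality says that the joint surplus $h_i(c)-cg_i(c)$ is nondecreasing. We assume only its consequence
$$h_i(c)-c\,g_i(c)\le\mu_i\qquad\text{for all } i \text{ and all } c\in[0,p_i].\tag{A}$$

Define the compact convex set
$$C_i=\operatorname{conv}\big\{\big(h_i(c)-p_il,\ \ p_il-c\,g_i(c)\big):\ 0\le c\le p_i,\ \ g_i(c)\le l\le L\big\}.$$
Under any strategy, the conditional mean of $(X,Y)$ given the past lies in $C_i$: condition further on $c$, and let $l$ be the conditional mean of $\ell'$.

Conversely, every point of $C_i$ is the mean of some action. To realize a pair $(c,l)$, use cost $c$ and pad to length $L$ with the probability that makes the mean length $l$. Lotteries over such pairs give the convex hull.

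The truthful action, the bound $Y\ge0$ and (A) give
$$(\mu_i,0)\in C_i,\qquad\text{and}\qquad y\ge0,\quad x+y\le\mu_i\quad\text{for all }(x,y)\in C_i.\tag{1}$$

The best profit per query for a provider that must deliver user utility $s$ is
$$V_i(s)=\max\{y:(x,y)\in C_i,\ x\ge s\}\qquad(s\le\mu_i).$$
By (1), $0\le V_i(s)\le\mu_i-s$. For $s>\mu_i$ we put $V_i(s)=0$.

### 5.2 Main Results

**Theorem 1 (Impossibility of the first-best user utility).** *For every $\xi\in(0,1)$, no $o(T)$-approximately incentive compatible mechanism guarantees $\xi u_{FB}+(1-\xi)u_{SB}-o(T)$.*

*Proof sketch.* A stronger provider can imitate a weaker one and keep the saved cost. Along a geometric sequence of types, this forces each type to spend about $\xi T/2$ more than the next. No type can spend more than $T$.

**Theorem 2 (Approximately dominant strategies).** *Assume (A). In Mechanism 1, the following strategy $S_i^*$ is $O(T^{1-\epsilon}\log T)$-dominant for provider $i$.*

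- *In the exploration phase, be truthful.*
- *On winning, set the target $s=\bar u'-\eta_i$. If $s\le\mu_i$, answer the exploitation queries independently with an action whose mean attains the maximum defining $V_i(s)$. If $s>\mu_i$, be greedy.*
- *In the blind trust phases, be greedy.*

*The same holds with the target $s=\bar u'$ used in [1].*

*Proof sketch.* Exploration and blind trust phase II together pay the provider $Y+2X$ per exploration query, plus a constant. By (1), truthfulness maximizes this. The other two phases have the benchmark $Bp_iL+T_RV_i(s)$, which the rivals determine. Up to the allowed error, no strategy exceeds the benchmark and $S_i^*$ attains it.

**Corollary 1.** *Under (A), Mechanism 1 is $O(T^{1-\epsilon}\log T)$-approximately incentive compatible.*

**Theorem 3 (Second-best user utility guarantee).** *If every provider plays $S_i^*$, the user obtains at least*
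$$u_{SB}-O(T^{1-\epsilon}\log T+T^{2\epsilon}),$$
*both in expectation and with probability $1-o(1/T)$. The same holds with the target $s=\bar u'$ if $\mu_{(1)}-\mu_{(2)}>2\max_i\eta_i$.*

The lowered target is there to handle ties. With two identical providers and noisy utilities, $\bar u'$ exceeds their common mean with probability tending to $1/4$, and then no action delivers $\bar u'$.

In [1, Theorem 2], the winner uses a single pair $(c,l)$ that maximizes $(p_i-c)l$ subject to $h_i(c)-p_il\ge\bar u'$. Whenever that rule delivers at least $\bar u'$ and earns $V_i(\bar u')$ in expectation, Theorem 2 covers it. In general it has to be changed.

**Example 1.** Let $K=2$, $R=3$ and $p_1=p_2=L=1$. All outputs have length $1$, and rewards are deterministic, with $h_1(c)=c+2c^2$ and $h_2(c)=c$. The hypotheses of [1] hold with $\gamma=1$.

After truthful exploration, provider 1 wins and $\bar u'=0$. The rule of [1] chooses $c=\frac12$ and earns $\frac12$ per query. The periodic costs $1,0,0,1,0,0,\dots$ give the user $2,-1,-1,2,-1,-1,\dots$, so they pass every test, and they earn $\frac23$ per query. This deviation gains $T/6-o(T)$.

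## 6 Limitation

We inherit the modelling restrictions of [1]. Providers know their own types and do not collude. The effect of a cost is described by $h_i$ and $g_i$ alone, so a provider cannot tailor its cost to the difficulty of the current prompt. The user's guarantee concerns the specified strategies, not every approximately dominant profile. The bounds are asymptotic, and we have not optimized their constants.

## 7 Conclusion and Future Work

The second-best guarantee follows from convexity and the three facts in (1). The proof uses nothing else about how costs translate into rewards and lengths. A natural next question is what can be guaranteed when (A) fails, so that the advertised model does not maximize the joint surplus.

## A Proofs

### A.1 Impossibility of First-Best User Utility

The imitation argument follows [1], which builds on [6]. Geometric spacing is familiar from equal-revenue examples in auction theory. Section A.2 does not depend on this section.

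**Proof of Theorem 1.** Suppose that such a mechanism exists. Let $R=3$, and let all prices, all output lengths and $L$ equal $1$. A provider of type $\theta\in[0,1]$ produces the deterministic reward $1+(1+\theta)c$, and its response reveals nothing else. These types satisfy the hypotheses of [1].

Put $\rho=\xi/4$. In instance $k\ge1$, provider 1 has type $\theta_k=\rho^k$ and all others have type $0$. Thus $u_{FB}=(1+\theta_k)T$ and $u_{SB}=T$. Let $z_kT$ and $\pi_kT$ be provider 1's expected total cost and utility, so that $0\le z_k\le1$ and $\pi_k\ge0$.

A query to provider 1 gives the user $1+\theta_kc-Y$, and any other query gives her at most $1$. The guarantee therefore implies
$$\theta_kz_k-\pi_k\ge\xi\theta_k-o(1).$$

Type $\theta_k$ can run the strategy of type $\theta_{k+1}$ with all costs multiplied by $(1+\theta_{k+1})/(1+\theta_k)$, and nobody else sees a difference. This saves a fraction $\theta_k(1-\rho)/(1+\theta_k)\ge\theta_k(1-2\rho)$ of the cost. By approximate dominance,
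$$\pi_k\ge\pi_{k+1}+\theta_k(1-2\rho)z_{k+1}-o(1)\ge\theta_k(z_{k+1}-\xi/2)-o(1).$$

For each fixed $k$, the two displays give $z_k\ge z_{k+1}+\xi/2-o(1)$. Summing over $k=1,\dots,m$ for a fixed $m>2/\xi$ yields $z_1>1$ for large $T$, a contradiction. ∎

### A.2 Properties of the Mechanism

We drop the index $i$ when a single provider is under discussion.

**Lemma 1.** *For every real $s$ and every $(x,y)\in C$, we have $y\le V(s)+(s-x)^+$.*

*Proof.* If $s\le x$, this is the definition of $V$. If $s>\mu$, then (1) gives $y\le\mu-x\le s-x$. If $x<s\le\mu$, put $\lambda=(s-x)/(\mu-x)\in(0,1]$. The point $(1-\lambda)(x,y)+\lambda(\mu,0)=(s,\,y-\lambda y)$ lies in $C$, so
$$V(s)\ge y-\lambda y\ge y-\lambda(\mu-x)=y-(s-x).\qquad∎$$

Hoeffding's inequality [11] states that the average of $j$ independent variables in an interval of length $W$ differs from its mean by more than $\eta$ with probability at most $2e^{-2j\eta^2/W^2}$. Hence, if a provider independently repeats an action with $\mathbb E[X]=x$, then for every $j\ge B$,
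$$\Pr\Big[\Big|\frac1j\sum_{t\le j}X_t-x\Big|>\eta\Big]\le q:=2e^{-(\ln KT)^2/18}=o(T^{-2}).\tag{2}$$
In particular, a winner that repeats an action with $x\ge\bar u'-\eta$ passes all tests with probability at least $1-Tq$.

**Proof of Theorem 2.** Fix provider $i$ and the strategies of its rivals. The exploration schedule is fixed and outcomes are private, so the rivals' exploration results are independent of what $i$ does and sees in that phase. Condition on these results.

They determine the values $r$ of $\bar u'$ and $n$ of $T_R$ that apply if $i$ wins. They also determine the target $s$ of $S_i^*$, and $r-\eta\le s\le r$ in both versions of the theorem. None of $r,n,s$ depends on the strategy of $i$.

Write the provider's total payoff as $U_1+U_2$. Here $U_1$ comes from exploration and blind trust phase II, and $U_2$ from exploitation and blind trust phase I. We show that $S_i^*$ maximizes $\mathbb E[U_1]$, and then compare $\mathbb E[U_2]$ with
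$$\Phi=BpL+nV(s).$$

*Step 1: $S_i^*$ maximizes $\mathbb E[U_1]$.* Given the exploration results, blind trust phase II is worth at most $B(\delta_i+3)pL=2B\bar u_i+3BpL$ in expectation. By (1), $y+2x\le2(x+y)\le2\mu$ on $C$. Summing over the provider's exploration queries,
$$\mathbb E[U_1]\le\mathbb E\sum_{t\le B}(Y_t+2X_t)+3BpL\le 2B\mu+3BpL .$$
Under $S_i^*$ both inequalities are equalities.

*Step 2: every strategy has $\mathbb E[U_2]\le\Phi+2T\eta+W+W\sqrt T$.* Let $N\le n$ be the number of exploitation queries that $i$ receives. Let $(X_t,Y_t)$ be the payoffs of the $t$-th one, and $(x_t,y_t)\in C$ their conditional mean given the past. Put $Z=\sum_{t\le N}(X_t-x_t)$.

Whether $t\le N$ is decided before query $t$. Hence $\mathbb E\sum_{t\le N}Y_t=\mathbb E\sum_{t\le N}y_t$. For the same reason, $Z$ is a sum of $n$ martingale differences bounded by $W$, so $\mathbb E|Z|\le(\mathbb E Z^2)^{1/2}\le W\sqrt T$.

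It therefore suffices to show, on every run, that $\sum_{t\le N}y_t$ plus the payoff of blind trust phase I is at most $\Phi+2T\eta+W+|Z|$.

- If $i$ loses, this quantity is at most $BpL$.
- If $i$ wins and fails the first test, it forfeits blind trust phase I, and the quantity is at most $(B+1)pL$.
- Otherwise $i$ passed the test after query $N-1$. Since $s\le r\le R$,
$$\sum_{t\le N}X_t\ge(N-1)(r-2\eta)-pL\ge Ns-2T\eta-W.$$
Apply Lemma 1 to the point $\frac1N\sum_{t\le N}(x_t,y_t)\in C$ and multiply by $N$:
$$\sum_{t\le N}y_t\le NV(s)+\Big(Ns-\sum_{t\le N}x_t\Big)^+\le nV(s)+2T\eta+W+|Z|.$$
Blind trust phase I adds at most $BpL$.

*Step 3: $S_i^*$ has $\mathbb E[U_2]\ge\Phi-2T\eta-o(1)$.* If $s>\mu$, then $\Phi=BpL$. Whether it wins or loses, the provider answers at least $B$ queries greedily in these two phases, so $U_2\ge\Phi$. Now let $s\le\mu$.

- If $i$ wins, completing both phases regardless of the tests would pay $\Phi$ in expectation and never more than $TpL$. By (2), a test fails with probability at most $Tq$. The tests therefore cost it at most $T^2qpL=o(1)$.
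- If $i$ loses, then $U_2=BpL$ and $r\ge\bar u_i$. If also $\bar u_i\ge\mu-\eta$, then $s\ge\mu-2\eta$, so $V(s)\le\mu-s\le2\eta$ and $U_2\ge\Phi-2T\eta$. By (2), the event $\bar u_i<\mu-\eta$ has probability at most $q$, so it costs at most $q\Phi=o(1)$.

Combine the three steps and average over the rivals' results. No deviation gains more than
$$4T\eta+W+W\sqrt T+o(1)=O(T^{1-\epsilon}\log T),$$
because $\epsilon<\frac12$. ∎

**Proof of Theorem 3.** Let $\bar\eta=\max_i\eta_i$. By (2), with probability at least $1-Kq$ we have $|\bar u_i-\mu_i|\le\eta_i$ for all $i$. Suppose that this holds.

Two providers then score at least $\mu_{(2)}-\bar\eta$, so $\bar u'\ge\mu_{(2)}-\bar\eta$. The winner's target is feasible, since
$$\bar u'-\eta_{i^*}\le\bar u_{i^*}-\eta_{i^*}\le\mu_{i^*}.$$
If $\mu_{(1)}-\mu_{(2)}>2\bar\eta$, the target $\bar u'$ is feasible too, because the best provider wins and $\bar u'\le\mu_{(2)}+\bar\eta\le\mu_{(1)}$.

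By (2), the winner passes every test with probability at least $1-Tq$. The last test certifies that exploitation gave the user at least
$$T_R(\bar u'-2\bar\eta)\ge T_R(\mu_{(2)}-3\bar\eta).$$
At most $T-T_R=O(B)$ queries lie outside this phase, and each costs her $O(1)$. So with probability at least $1-(K+T)q=1-o(1/T)$, her total is at least
$$T\mu_{(2)}-O(T\bar\eta+B)=u_{SB}-O(T^{1-\epsilon}\log T+T^{2\epsilon}).$$
Her total is always $O(T)$ in absolute value, so the remaining event changes the expectation by $o(1)$. ∎
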